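# Tilted Risk Determines Every Quantile of a Bounded Independent Sum to Within One Summand

Claude

*Autonomous unpublished manuscript*

## Abstract

Tilted empirical risk minimization (TERM) was proposed, in part, as a smooth substitute for minimizing a quantile of the loss, and the accuracy of this substitution was left open. We determine it for losses that are sums of $n$ independent terms, each with range at most $b$. After a Gaussian recalibration of the confidence level, the tilted risks give every quantile to within $b$. This holds for every $n$, every level and all distributions of the terms, and the constant is optimal. The underlying result is a two-sided form of Chernoff's bound, which extends the binomial inequality of Zubkov and Serov to all such sums. We also prove a version for bounded losses whose moment generating function has no zeros in a strip, which covers uniformly mixing Markov chains and weakly coupled graphical models.

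For any model class with independent-sum losses and any level $p\ge 1/2$, one nonnegative tilt then minimizes the $p$-quantile to within $2b$, plus an arbitrarily small tolerance. The usual Chernoff calibration can lose order $b\sqrt n$. We show that the optimization guarantee fails for $p<1/2$ and for unstructured losses.

## 1 Introduction

A learner who cares about the tail of a loss $f(x;\theta)$, with $x\sim P$, would often like to minimize its $p$-quantile,

$$q(p;\theta):=\inf\{a: P(f(x;\theta)\le a)\ge p\}.$$

This objective is generally neither smooth nor convex. Li et al. (2021) study instead the tilted risk

$$\widetilde R(t;\theta):=\frac1t\log \mathbb E\,e^{tf(x;\theta)},\qquad \widetilde R(0;\theta):=\mathbb E f(x;\theta),$$

which is the TERM objective when $P$ is an empirical distribution. They relate the two objectives by a Chernoff-type bound. In their examples the bound is loose, yet the tilted solutions nearly minimize the tail. They record this as their Approximation 1 and leave its accuracy open.

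Chernoff's bound reads $q(p)\le\inf_{t>0}\{\widetilde R(t)+t^{-1}\log\frac1{1-p}\}$. We show that, for sums, almost all of its slack comes from the numerator $\log\frac1{1-p}$. Let $\Phi$ be the standard normal distribution function and $z_p:=\Phi^{-1}(p)$. Define the *tilted quantile*

$$
\widetilde q(p):=\begin{cases}\inf_{t>0}\{\widetilde R(t)+z_p^2/(2t)\}, & p>1/2,\\ \widetilde R(0), & p=1/2,\\ \sup_{t<0}\{\widetilde R(t)+z_p^2/(2t)\}, & p<1/2.\end{cases}\tag{1}
$$

Our main result is that $|q(p)-\widetilde q(p)|\le b$ whenever the loss is a sum of independent terms of range at most $b$. Three examples illustrate it.

*(a) Counting errors:* For the number of heads in $10{,}000$ fair coin flips, $q(0.95)=5082$. Chernoff's bound gives about $5122.4$, and (1) gives about $5082.2$.

*(b) Point estimation:* Let $f(x;\theta)=\|x-\theta\|^2$ on $[0,1]^n$, where $x$ has independent coordinates. Each upper quantile of this loss is within $1$ of a convex function of $\theta$, in every dimension.

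*(c) Routing:* Suppose that edge delays are independent and lie in $[0,b]$. Ordinary shortest-path computations with tilted edge weights then find a route whose $99$th-percentile delay is within $3b$ of the best possible, however long the route is.

**Contributions.** We prove the sharp comparison and derive its consequences for quantile minimization and stochastic dominance (Section 2). We extend it to dependent and grouped losses (Section 3), give a solver (Section 4), and apply it to chance constraints and combinatorial problems (Section 5). The main proof is a maximum principle on the space of product distributions, and uses no limit theorem.

## 2 Tilted Quantiles: Properties & Interpretations

We state the results here and prove them in the appendix. For a bounded random variable $X$, define its Chernoff exponent and the signed root of that exponent by

$$I(y):=\sup_{t\in\mathbb R}\{ty-\log\mathbb Ee^{tX}\},\qquad r(y):=\operatorname{sign}(y-\mathbb EX)\sqrt{2I(y)}.$$

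Write $\bar\Phi:=1-\Phi$. For $\Delta>0$, we call $X$ **$\Delta$-tight** if

$$P(X\ge y+\Delta)\;\le\;\bar\Phi(r(y))\;\le\;P(X>y-\Delta)\qquad\text{for all }y\in\mathbb R.\tag{2}$$

**Lemma 1** (Tails to quantiles, proof in Appendix A). *If $X$ is $\Delta$-tight, then $|q(p)-\widetilde q(p)|\le\Delta$ for all $p\in(0,1)$.*

**Theorem 1** (Sharp comparison, proof in Appendix B). *Let $X=X_1+\dots+X_n$, where the $X_i$ are independent and each lies in an interval of length $b>0$. Then $X$ is $b$-tight. In particular,*

$$|q(p)-\widetilde q(p)|\le b\qquad\text{for all }p\in(0,1).$$

*The right-hand side cannot be replaced by $cb$ for any constant $c<1$.*

The summands may have different distributions, and no lower bound on the variance is required.

**(Interpretation 1) A two-sided Chernoff bound.** Above the mean, Chernoff's bound is $P(X\ge y)\le e^{-r(y)^2/2}$. Theorem 1 replaces $e^{-r^2/2}$ by $\bar\Phi(r)$ and supplies a matching lower bound, at the cost of moving the threshold by one summand. Any estimate of the moment generating function can be inserted.

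**Corollary 2** (Proof in Appendix D). *In Theorem 1, let $X$ have mean $\mu$ and variance $\sigma^2>0$, and let $X_i$ have range $b_i\le b$. Then, for all $s\ge0$ and $p\in(0,1)$,*

$$P(X\ge\mu+s+b)\le\bar\Phi\Big(\frac{2s}{\sqrt{\sum_i b_i^2}}\Big),\qquad |q(p)-\mu-\sigma z_p|\le b\Big(1+\frac{z_p^2}4\Big).$$

The first bound is Hoeffding's inequality with an exact Gaussian tail. At $s=0$ it gives $P(X\ge\mu+b)\le1/2$. The second is a Tusnády-type inequality for every bounded independent sum.

**(Interpretation 2) Positive tilts minimize upper quantiles.** Let $\breve\theta(t)$ minimize $\widetilde R(t;\cdot)$ over an arbitrary set $\Theta$, and let $\widetilde F(t)$ be the minimum value. As in Li et al. (2021), let $Q^0(a):=\inf_\theta P(f(x;\theta)\ge a)$.

**Theorem 3** (Quantile minimization, proof in Appendix D). *Suppose that $f(x;\theta)$ is $\Delta$-tight for every $\theta\in\Theta$, and that $\breve\theta(t)$ exists for every $t\ge0$.*

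*(a) Let $p>1/2$. Then $\inf_{t>0}\{\widetilde F(t)+z_p^2/(2t)\}$ is within $\Delta$ of $\inf_\theta q(p;\theta)$. If $t$ attains the first infimum to within $\eta$, then*

$$q(p;\breve\theta(t))\le\inf_\theta q(p;\theta)+2\Delta+\eta.$$

*For $p=1/2$, this inequality holds with $t=0$ and $\eta=0$.*

*(b) If $Q^0(a)<1/2$, then $\inf_{t>0}P\big(f(x;\breve\theta(t))\ge a+2\Delta\big)\le Q^0(a)$.*

Part (b) is a rigorous form of Approximation 1. Its proof selects the tilt by maximizing the plain Chernoff exponent $t(a+\Delta-\widetilde F(t))$, whereas Li et al. use a variant with an offset. The calibration, the restriction to upper quantiles, and some assumption on the loss are all needed.

**Proposition 4** (Limits, proof in Appendix D). *Fix $p\in(0,1)$. In (a) and (b), the losses are sums of at most $n$ independent terms of range at most $1$.*

*(a) If $p\ge1/2$, minimizing Chernoff's quantile bound can give an excess $p$-quantile of order $\sqrt n$.*

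*(b) If $p<1/2$, there are three models for which every tilted solution, $t\in\mathbb R$, has an excess $p$-quantile of order $\sqrt n$.*

*(c) If $p\ge1/2$, there are two models with losses in $[-1,1]$ for which every tilted solution has excess $p$-quantile $(1-p)/2$.*

**(Interpretation 3) Tilts determine stochastic order.** If $U$ is uniform on $(0,1)$, then $q(U)$ has the law of $X$. For $\Delta$-tight $X$, it is always within $\Delta$ of $\widetilde q(U)$. Hence the curve $t\mapsto\widetilde R(t)$ determines, to within $\Delta$, every statistic of the loss distribution that is monotone and commutes with adding constants. Trimmed means and superquantiles are examples. The curves also decide comparisons between losses.

**Corollary 5** (Proof in Appendix D). *Let $X$ and $Y$ be $\Delta$-tight, and let $g:=\sup_t\{\widetilde R_X(t)-\widetilde R_Y(t)\}$. Then*

$$g\le\sup_p\{q_X(p)-q_Y(p)\}\le g+2\Delta.$$

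*In particular, suppose that $X_1$ and $Y_1$ have range at most $b$ and $\widetilde R_{X_1}+\varepsilon\le\widetilde R_{Y_1}$ everywhere, with $\varepsilon>0$. For all $n\ge2b/\varepsilon$, a sum of $n$ independent copies of $X_1$ is stochastically dominated by a sum of $n$ independent copies of $Y_1$. There are such pairs for which dominance fails for all $n<b/(3\varepsilon)$.*

## 3 Tilted Quantiles Extended: Dependent and Grouped Losses

Independence can be replaced by a condition on the tilted objective itself, namely that it extends analytically to complex tilts in a strip.

**Theorem 6** (Zero-free strips, proof in Appendix C). *There is an absolute constant $C$ with the following property. If $X$ is bounded and $\mathbb Ee^{\zeta X}\ne0$ for all complex $\zeta$ with $|\operatorname{Im}\zeta|<\delta$, then $X$ is $(C/\delta)$-tight.*

**Proposition 7** (Dependent sums, proof in Appendix C). *Let $\xi_1,\dots,\xi_n$ take values in finite sets, and let $X=\sum_i f_i(\xi_i)$, where each $f_i$ has range at most $b$. Let $\mu_i$ be arbitrary positive weights.*

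*(a) Suppose that the law of $\xi$ is proportional to $\prod_i\mu_i(\xi_i)\prod_{i<n}k_i(\xi_i,\xi_{i+1})$, with $1\le k_i\le\kappa$. Then Theorem 6 applies with $\delta=1/(2b\kappa^{3/2})$.*

*(b) Suppose that the law is proportional to $\prod_i\mu_i(\xi_i)\exp\sum_{i<j}J_{ij}(\xi_i,\xi_j)$. Put*

$$\omega_{ij}=\omega_{ji}:=\max_{a,a',c,c'}|J_{ij}(a,c)-J_{ij}(a',c)-J_{ij}(a,c')+J_{ij}(a',c')|.$$

*If $\sum_{j\ne i}\omega_{ij}\le1$ for every $i$, then Theorem 6 applies with $\delta=2/(5b)$.*

Thus Theorem 3 holds for these Markov chains and graphical models with an error that does not depend on $n$.

Tightness can also be assumed within groups only. Suppose that there are finitely many groups with probabilities $\pi_g$, and that the loss is $\Delta$-tight conditionally on each group. For $p>1/2$ and $t\neq0$, the $t$-tilted aggregate of the group quantiles, $\frac1t\log\sum_g\pi_ge^{tq_g(p;\theta)}$, is within $\Delta$ of

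$$\inf_{(\tau_g)>0}\ \frac1t\log\sum_g\pi_g\exp\Big(t\Big[\widetilde R_g(\tau_g;\theta)+\frac{z_p^2}{2\tau_g}\Big]\Big).$$

This is hierarchical TERM with one penalized inner tilt per group. The claim follows from Lemma 1, because the outer aggregate is continuous, monotone and commutes with adding constants.

## 4 Solving for Upper Quantiles

Fix $p>1/2$. If $f$ is convex in $\theta$, the substitution $\lambda=1/t$ turns (1) into the minimization of $\lambda\log\mathbb Ee^{f/\lambda}+\lambda z_p^2/2$, which is jointly convex in $(\theta,\lambda)$. Hence $\widetilde q(p;\cdot)$ is convex. Without convexity, a sweep over tilts suffices.

> **Algorithm 1: Quantile TERM**
>
> **Input:** level $p>1/2$, tolerance $\eta$, bound $B$ on the range of each loss.
>
> 1. For $k=1,\dots,\lceil B/\eta\rceil$, set $t_k=z_p^2/(2k\eta)$ and compute $\breve\theta(t_k)$.
> 2. Return the solution with the smallest value of $\widetilde F(t_k)+k\eta$.

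**Proposition 8** (Proof in Appendix D). *Under the assumptions of Theorem 3, the output has excess $p$-quantile at most $2\Delta+\eta$. If the algorithm instead minimizes estimates of $\widetilde R(t_k;\theta)$ that are uniformly accurate to $\varepsilon$, the bound is $2\Delta+\eta+2\varepsilon$.*

The second statement is the relevant one for sampled data. Our structural assumptions concern $P$, and an empirical distribution will not usually inherit them.

## 5 Tilted Quantiles in Practice: Use Cases

**Chance constraints.** Let $f=f_0(\theta)+\sum_i\xi_if_i(\theta)$, with affine $f_i$ and independent $\xi_i\in[0,1]$. Put $b(\theta):=\max_{i\ge1}|f_i(\theta)|$. For $p\ge1/2$, Theorem 1 gives

$$P\big(f\le-2b(\theta)\big)\ge p\ \Longrightarrow\ \widetilde q(p;\theta)+b(\theta)\le0\ \Longrightarrow\ P(f\le0)\ge p.$$

The middle constraint is convex. It is therefore a safe convex approximation of the chance constraint, and it is conservative by at most twice the largest coefficient of a random term.

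**Stochastic combinatorial optimization.** Let $\Theta$ be any family of subsets of $\{1,\dots,n\}$, such as paths, spanning trees or perfect matchings. Let $f=\sum_{i\in\theta}\xi_i$, with independent $\xi_i\in[0,b]$. The tilted risk of $\theta$ is the sum of the tilted risks of its elements, so each step of Algorithm 1 is a deterministic linear problem over $\Theta$. With $B=nb$ and $\eta=b$, solving $n$ such problems minimizes any given upper quantile to within $3b$.

## 6 Related Work

**Tilted objectives and quantiles.** Chernoff's quantile bound underlies the Bernstein approximation of Nemirovski and Shapiro (2006) and the entropic value-at-risk of Ahmadi-Javid (2012), and the convexity used in Section 4 comes from those works. For $p>1/2$, the quantity (1) is the entropic value-at-risk at tail level $e^{-z_p^2/2}$. Our contribution is the bound on its error. Li et al. (2023) refine the one-sided comparison between tilts and quantiles. Grids in $1/t$ are used by Hau et al. (2023). Lee et al. (2020) and Aminian et al. (2025) bound estimation errors of the kind that enter Proposition 8. For combinatorial tail objectives, Nikolova et al. (2006) treat Gaussian shortest paths, and Li and Yuan (2013) give approximation schemes for general distributions with a multiplicative slack in the threshold.

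**Sharp tail bounds.** The approximation $\bar\Phi(r)$ and its refinements are classical in asymptotic statistics (Bahadur and Ranga Rao, 1960; Lugannani and Rice, 1980; Barndorff-Nielsen, 1986). Talagrand (1995), Bentkus (2004) and Fan et al. (2015) restore the factor missing from exponential bounds, up to constants or error terms. For Tusnády-type couplings, see Carter and Pollard (2004) and Mason and Zhou (2012).

The closest result is that of Zubkov and Serov (2013), building on Alfers and Dinges (1984). It is the binomial case of Theorem 1. Harremoës and Tusnády (2012) and Harremoës (2016) treat further named families, and Jogdeo and Samuels (1968) bound the median of a Bernoulli sum. We know of no earlier form of (2) for general summands. Differentiating in the parameter of the family follows the binomial proofs, and examining an extremal product distribution goes back to Hoeffding (1956).

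**Zeros of partition functions.** Michelen and Sahasrabudhe (2019) and Eremenko and Fryntov (2021) derive normal approximations from zero-free regions. Lemma 6 below is a version of their results and uses their reflection argument. Theorem 6 converts it into a bound on all quantiles, including arbitrarily extreme ones. The sector arguments for Proposition 7 are in the style of Rugh (2010) and Barvinok and Barvinok (2021).

**Dominance in large samples.** Aubrun and Nechita (2009) and Fritz (2020) show that strictly ordered tilts imply stochastic dominance for sufficiently many copies. Mu et al. (2024) characterize the monotone additive statistics as mixtures of tilts. Corollary 5 gives the optimal order for the number of copies and also covers non-identical summands.

## 7 Conclusion

For bounded independent sums, tilted risks determine the whole loss distribution up to the range of one summand, and positive tilts nearly minimize every upper quantile. The same holds, with error $C/\delta$, for bounded losses with a zero-free strip of half-width $\delta$. The best constant in the dependent case and the right statement for unbounded summands remain open.

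# Appendix

Appendix A fixes notation. Appendix B proves the sharp comparison, Appendix C treats dependent losses, and Appendix D derives the consequences.

## A Notation & Basic Properties

Let $X$ be bounded, with essential infimum $X_-$ and essential supremum $X_+$. Both (2) and Lemma 1 are immediate for constant $X$, so assume $X_-<X_+$. Write $\varphi=\Phi'$ and $\Lambda(t)=\log\mathbb Ee^{tX}$.

Under the tilted law $dP_t=e^{tX-\Lambda(t)}dP$, the variable $X$ has mean $m(t)=\Lambda'(t)$ and variance $V(t)=\Lambda''(t)>0$. The map $m$ is an increasing bijection from $\mathbb R$ onto $(X_-,X_+)$. If $y=m(\tau)$, then

$$I(y)=\tau y-\Lambda(\tau)=\int_0^\tau sV(s)\,ds,\qquad I'(y)=\tau.\tag{3}$$

The function $r$ is nondecreasing on $\mathbb R$, continuous on $(X_-,X_+)$, and infinite outside $[X_-,X_+]$.

**Two reductions.** Replacing $(X,y)$ by $(-X,-y)$ exchanges the two inequalities in (2). Moreover, it suffices to check (2) for $y\in(X_-,X_+)$. Indeed, if $y\ge X_+$, the left side is zero and $\bar\Phi(r(y))\le e^{-I(y)}=P(X=y)$. The case $y\le X_-$ follows by reflection.

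**Proof of Lemma 1.** The function $\widetilde q$ is nondecreasing and takes values in $[X_-,X_+]$. If $y=m(\tau)$, then $\Lambda(t)+I(y)\ge ty$ for all $t$, with equality at $t=\tau$. Hence $\widetilde q(\Phi(r(y)))=y$ on $(X_-,X_+)$. It follows that $r(y)>z_p$ whenever $y>\widetilde q(p)$, and that $r(y)<z_p$ whenever $y<\widetilde q(p)$.

In the first case, (2) gives $P(X\ge y+\Delta)<1-p$, so $q(p)\le y+\Delta$. In the second, it gives $P(X>y-\Delta)>1-p$, so $q(p)>y-\Delta$. Let $y\to\widetilde q(p)$. ∎

**Lemma 2** (Continuity). *Let uniformly bounded variables $X^{(k)}$ converge in law to $X$, which may be constant. If $y\notin\{X_-,X_+\}$, then $r_k(y)\to r(y)$ in $[-\infty,\infty]$.*

*Proof.* We have $\Lambda_k\to\Lambda$ and $m_k\to m$ locally uniformly. If $y\in(X_-,X_+)$, the solutions of $m_k(\tau_k)=y$ converge to the solution of $m(\tau)=y$, and (3) applies. Otherwise, $\liminf I_k(y)\ge\sup_t\{ty-\Lambda(t)\}=\infty$, and $y-\mathbb EX^{(k)}$ eventually has the sign of $y-\mathbb EX$. ∎

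## B The Sharp Comparison for Independent Sums

By shifting and scaling, assume $b=1$ and $X_i\in[0,1]$. Let $\Lambda_i(s)=\log\mathbb Ee^{sX_i}$, $m_i=\Lambda_i'$ and $v_i=\Lambda_i''$.

We give each summand its own tilt. For $u\in\mathbb R^n$, let $P_u$ have density $\exp\sum_i(u_iX_i-\Lambda_i(u_i))$. Fix $y\in(X_-,X_+)$ and $a\in\mathbb R$, and define

$$H(u):=P_u(X>a),\qquad G(u):=\bar\Phi(r_u(y)),$$

where $r_u$ is computed under $P_u$. Write $\partial_i=\partial/\partial u_i$ and $D=\sum_i\partial_i$. We show that $H$ and $G$ satisfy opposite differential inequalities, with the same coefficients when $a=y+1$.

**Lemma 3** (The true tail). *At $u=0$,*

$$D^2H\ \ge\ \sum_i\big(a-m(0)-m_i(0)\big)\,\partial_iH.$$

*Proof.* We have $\partial_iH=\operatorname{Cov}_u(X_i,\mathbf 1\{X>a\})$. Let $X_i'$ be an independent copy of $X_i$, and let $A_i$ be the event $\{X-X_i+X_i'\le a<X\}$. Symmetrizing in $(X_i,X_i')$ and then returning to the untilted law gives

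$$\partial_iH(u)=\mathbb E\Big[(X_i-X_i')\mathbf 1_{A_i}\exp\Big(\sum_j\big(u_jX_j-\Lambda_j(u_j)\big)+u_iX_i'-\Lambda_i(u_i)\Big)\Big].$$

The integrand is nonnegative, since $X_i>X_i'$ on $A_i$. Applying $D$ at $u=0$ multiplies it by $X+X_i'-m(0)-m_i(0)$. On $A_i$ we have $X>a$ and $X_i'\ge0$, so this factor is at least $a-m(0)-m_i(0)$. Sum over $i$. ∎

**Lemma 4** (Variance against mean). *If $X_i$ is not constant, then for every $s\ne0$,*

$$\frac{v_i(0)-v_i(s)}{m_i(0)-m_i(s)}\le1-m_i(0).$$

*Proof.* Put $h=1-m_i>0$. Under any tilt,

$$\mathbb E[(X_i-m_i)(1-X_i)]=-v_i,\qquad\mathbb E[(X_i-m_i)^2(1-X_i)]=hv_i-v_i'.$$

The Cauchy–Schwarz inequality with weight $1-X_i$ gives $v_i^2\le h(hv_i-v_i')$. Since $h'=-v_i$, this says that $(v_i/h)'\le v_i=m_i'$. Thus $v_i/h-m_i$ is nonincreasing.

If $s<0$, then $h(0)\le h(s)$, and so

$$v_i(0)-v_i(s)\le h(0)\Big(\frac{v_i(0)}{h(0)}-\frac{v_i(s)}{h(s)}\Big)\le h(0)\big(m_i(0)-m_i(s)\big).$$

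If $s>0$, both inequalities reverse, and $m_i(0)-m_i(s)$ is negative. In either case, division gives the claim. ∎

**Lemma 5** (The Gaussian proxy). *The function $G$ is smooth. At $u=0$, we have $DG>0$ and*

$$D^2G\ \le\ \sum_i\big(y+1-m(0)-m_i(0)\big)\,\partial_iG.$$

*Proof.* Let $\tau(u)$ solve $\sum_im_i(u_i+\tau)=y$. It is smooth by the implicit function theorem. Put $w(u)=-r_u(y)$, so that $G=\Phi(w)$. By (3),

$$w=-\tau\Big(2\int_0^1\rho\sum_iv_i(u_i+\rho\tau)\,d\rho\Big)^{1/2},$$

which is smooth. We also have $w^2/2=\tau y-\sum_i[\Lambda_i(u_i+\tau)-\Lambda_i(u_i)]$. Differentiate this identity in $u_i$, noting that the terms in $\partial_i\tau$ cancel. Then sum over $i$, and apply $D$ once more. At $u=0$ these three steps give

$$w\,\partial_iw=m_i(0)-m_i(\tau),\qquad w\,Dw=m(0)-y,\qquad(Dw)^2+w\,D^2w=V(0).\tag{4}$$

We claim that

$$Dw>0\qquad\text{and}\qquad D^2w\le\sum_i(1-m_i(0))\,\partial_iw.\tag{5}$$

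First suppose $\tau\ne0$. Then $w$ and $m(0)-y$ both have the sign of $-\tau$, so $Dw>0$. Let $\Gamma(s)=\Lambda(s)-\Lambda(\tau)-(s-\tau)y$. Both $\Gamma$ and $\Gamma'$ vanish at $\tau$, and $\Gamma(0)=w^2/2$. By Cauchy's mean value theorem,

$$(Dw)^2=\frac{\Gamma'(0)^2}{2\Gamma(0)}=\frac{2\Gamma'(s)\Gamma''(s)}{2\Gamma'(s)}=V(s)$$

for some $s$ strictly between $0$ and $\tau$. Because $m_i$ is nondecreasing,

$$0\le\frac{m_i(0)-m_i(s)}w\le\frac{m_i(0)-m_i(\tau)}w=\partial_iw.$$

Constant summands contribute zero to the sums below. By (4) and Lemma 4,

$$D^2w=\sum_i\frac{v_i(0)-v_i(s)}w\le\sum_i(1-m_i(0))\frac{m_i(0)-m_i(s)}w\le\sum_i(1-m_i(0))\,\partial_iw.$$

If $\tau=0$, apply this case to the base law $P_{(\epsilon,\dots,\epsilon)}$, for which $\tau=-\epsilon$, and let $\epsilon\to0$. This gives the second inequality in (5) and $Dw\ge0$. Since $w=0$, (4) gives $(Dw)^2=V(0)>0$. This proves (5).

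Finally, $\partial_iG=\varphi(w)\,\partial_iw$, and

$$D^2G=\varphi(w)\big[D^2w-w(Dw)^2\big]=\varphi(w)\big[D^2w+(y-m(0))\,Dw\big].$$

Substituting (5) completes the proof. ∎

**Proof of Theorem 1.**

*Step 1: finite supports.* Fix finite sets $S_i\subset[0,1]$, a number $y\notin S_1+\dots+S_n$, and $a>y+1$. On the compact set of product laws on $S_1\times\dots\times S_n$, consider

$$\Psi:=P(X>a)-\bar\Phi(r(y)).$$

The number $y$ never equals $X_-$ or $X_+$, so $\Psi$ is continuous by Lemma 2. Suppose that its maximum is positive, and take a maximizer as the base law. Then $P(X>a)>0$, so $y<X_+$. Also $\bar\Phi(r(y))<1$, so $y>X_-$.

Every $P_u$ is again a product law on the same sets. Hence $H-G$ has a maximum at $u=0$, where $\partial_iH=\partial_iG$ for every $i$ and $D^2(H-G)\le0$. But Lemmas 3 and 5 then give

$$D^2(H-G)\ge(a-y-1)\,DG>0.$$

This contradiction shows that $\Psi\le0$.

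*Step 2: general summands.* Let $y\in(X_-,X_+)$. Choose an irrational $y'\in(X_-,y)$ and a number $a\in(y'+1,y+1)$. Put $X^{(k)}=\sum_i\lceil kX_i\rceil/k\ge X$. By Step 1 and Lemma 2,

$$P(X\ge y+1)\le P(X^{(k)}>a)\le\bar\Phi(r_k(y'))\longrightarrow\bar\Phi(r(y')).$$

Letting $y'\uparrow y$ proves the left inequality in (2). Applying it to $-X$ proves the right one. The quantile bound follows from Lemma 1.

*Step 3: optimality.* Let $X$ be Bernoulli with mean $\epsilon$, and let $p=1-\epsilon$, so that $q(p)=0$. As $\epsilon\to0$, we have $z_p^2/2\sim\log(1/\epsilon)$, while $I(y)\sim y\log(1/\epsilon)$ for each fixed $y\in(0,1)$. Eventually $r(y)<z_p$, and hence $\widetilde q(p)\ge y$. Therefore $\widetilde q(p)-q(p)\to1$. ∎

## C Dependent Losses

Rescaling $X$ reduces Theorem 6 to the case $\delta=2\pi$.

**Lemma 6** (Normal approximation under every tilt). *Let $X$ be bounded and nonconstant, with $\mathbb Ee^{\zeta X}\ne0$ for $|\operatorname{Im}\zeta|<2\pi$. Then, for every real $t$,*

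$$|V'(t)|\le V(t),\qquad\sup_a\Big|P_t(X\le a)-\Phi\Big(\frac{a-m(t)}{\sqrt{V(t)}}\Big)\Big|\le\frac9{\sqrt{V(t)}}.$$

*Proof.* The function $\Lambda$ extends analytically to the strip. Put $U(t,s)=\operatorname{Re}\Lambda(t+is)$. Then

$$U(t,s)-U(t,0)=\log|\mathbb E_te^{isX}|\le0.$$

This difference tends to $0$ as $t\to\pm\infty$, uniformly in $|s|<2\pi$, because $P_t$ concentrates at an endpoint of the support.

Fix $s_0\in(0,\pi)$. On the strip $0\le s\le s_0$, the harmonic function $U(t,s)-U(t,2s_0-s)$ is nonnegative at $s=0$, vanishes at $s=s_0$, and tends to zero at infinity. By the maximum principle it is nonnegative. Hence $\partial_sU(t,s_0)\le0$, that is, $\operatorname{Im}\Lambda'(t+is_0)\ge0$.

Thus $g(\omega)=\Lambda'(\log\omega)$ is analytic off $(-\infty,0]$, real on $(0,\infty)$, and has nonnegative imaginary part on the upper half-plane. By the Nevanlinna representation (Donoghue, 1974, Chapter II), any such function satisfies $g'(\omega)=\alpha+\int_{[0,\infty)}(\rho+\omega)^{-2}\,d\nu(\rho)$ for some $\alpha\ge0$ and some positive measure $\nu$. Therefore

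$$\Lambda''(\zeta)=\alpha e^\zeta+\int\frac{e^\zeta}{(\rho+e^\zeta)^2}\,d\nu(\rho).$$

The kernels here are positive on $\mathbb R$. Their logarithmic derivatives are $1$ and $(\rho-e^\zeta)/(\rho+e^\zeta)$, which have modulus at most $1$ when $|\operatorname{Im}\zeta|\le\pi/2$. So $|\Lambda'''(t+is)|\le e^{|s|}V(t)$ for $|s|\le\pi/2$. Taking $s=0$ gives the first claim.

Write $V=V(t)$ and $\chi(s)=\mathbb E_te^{is(X-m(t))}$. For $|s|\le1/2$, Taylor's theorem gives $|\log\chi(s)+Vs^2/2|\le V|s|^3/2\le Vs^2/4$. Hence

$$|\chi(s)-e^{-Vs^2/2}|\le V|s|^3e^{-Vs^2/4}.$$

For any $T>0$, Esseen's inequality (Feller, 1971, XVI.3) bounds the supremum in the lemma by

$$\frac1\pi\int_{-T}^T\frac{|\chi(s)-e^{-Vs^2/2}|}{|s|}\,ds+\frac{24}{\pi T\sqrt{2\pi V}}.$$

At $T=1/2$, this is at most $\big(4/\sqrt\pi+48/(\pi\sqrt{2\pi})\big)V^{-1/2}\le9V^{-1/2}$. ∎

**Proof of Theorem 6.** By the reductions in Appendix A, it suffices to prove both inequalities in (2) for $y=m(\tau)$ with $\tau\ge0$. Put $W=X-y$, $\sigma^2=V(\tau)$, $u=\tau\sigma$ and $r=r(y)$. Let $Z$ be standard normal, and define

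$$M(v):=\mathbb E[e^{-vZ}\mathbf 1\{Z>0\}]=e^{v^2/2}\,\bar\Phi(v).$$

On $[0,\infty)$, the function $M$ is convex and strictly decreasing, with $\frac12e^{-v}\le M(v)\le\frac12$. The function $vM(v)=\int_0^\infty e^{-s}\varphi(s/v)\,ds$ is increasing and at most $1$.

By (3) and $|V'|\le V$, we have $e^{-\tau/2}u\le r\le e^{\tau/2}u$. The two monotonicity properties then give

$$e^{-\tau/2}M(u)\le M(r)\le e^{\tau/2}M(u).\tag{6}$$

For any event $A$, we have $P(A)=e^{-I(y)}\,\mathbb E_\tau[e^{-\tau W}\mathbf 1_A]$, while $\bar\Phi(r)=e^{-I(y)}M(r)$. So we must compare these tilted expectations with $M(r)$. If $0\le g\le h$ and the superlevel sets of $g$ are intervals, Lemma 6 gives

$$|\mathbb E_\tau g(W)-\mathbb Eg(\sigma Z)|\le18h/\sigma.\tag{7}$$

Fix the absolute constant $c=\max\{18/|M'(2)|,\ \tfrac12+18/M(1),\ 38/\varphi(1)\}$.

*Case 1: $\sigma\ge c$, upper bound.* By (7),

$$\mathbb E_\tau[e^{-\tau W}\mathbf 1\{W\ge c\}]\le e^{-\tau c}\big[M(u+c/\sigma)+18/\sigma\big].$$

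If $u\le1$, convexity gives $M(u)-M(u+c/\sigma)\ge|M'(2)|\,c/\sigma\ge18/\sigma$, so the bracket is at most $M(u)$. If $u>1$, then $18/\sigma=18\tau/u\le18\tau M(u)/M(1)$, so the bracket is at most $M(u)e^{18\tau/M(1)}$. In both cases the right side is at most $e^{-\tau/2}M(u)\le M(r)$. Hence $P(X\ge y+c)\le\bar\Phi(r)$.

*Case 1, lower bound.* Take $g(v)=\min\{e^{-\tau v},e^{\tau c/2}\}\mathbf 1\{v>-c\}$. The ranges $v>0$ and $-c<v<-c/2$ give

$$\mathbb Eg(\sigma Z)\ge M(u)+e^{\tau c/2}\,\frac{\varphi(1)\,c}{2\sigma}.$$

By (7) and (6),

$$\mathbb E_\tau[e^{-\tau W}\mathbf 1\{W>-c\}]\ge M(u)+\frac{e^{\tau c/2}}\sigma\ge e^{\tau/2}M(u)\ge M(r).$$

The middle step uses $(e^{\tau/2}-1)M(u)\le\tau e^{\tau/2}M(u)\le e^{\tau/2}/\sigma$. Hence $P(X>y-c)\ge\bar\Phi(r)$.

*Case 2: $\sigma<c$, upper bound.* By Chebyshev's inequality and (6),

$$\mathbb E_\tau[e^{-\tau W}\mathbf 1\{W\ge2c\}]\le\tfrac14e^{-2c\tau}\le\tfrac12e^{-u-\tau/2}\le M(r).$$

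*Case 2, lower bound.* Choose $s\in[0,\tau]$ with $m(s)=\max\{m(0),y-2c\}$. Since $|V'|\le m'$, we have $V(s)\le c^2+2c\le2c^2$. Therefore $P_s(|X-m(s)|<2c)\ge1/2$.

We also have $I(y)\ge I(m(s))+2cs$. This follows from convexity of $I$ if $s>0$, and is trivial if $s=0$. Changing measure gives

$$P(X>y-4c)\ge\tfrac12e^{-I(m(s))-2cs}\ge\tfrac12e^{-I(y)}\ge\bar\Phi(r).$$

Thus $X$ is $4c$-tight when $\delta=2\pi$, and the theorem holds with $C=8\pi c$. ∎

**Proof of Proposition 7.** Write $\zeta=t+is$ with $|s|<\delta$. Absorb $e^{tf_j}$ into $\mu_j$. It remains to show that the partition function with the extra site factors $e^{isf_j}$ is nonzero. The values of each such factor lie in a sector of opening $|s|b$.

*(a)* Let $Z_j(a)$ be the partition function of the first $j$ sites, restricted to $\xi_j=a$. We show by induction that, for each $j$, these numbers are nonzero and lie in a sector of opening $\beta=\kappa^{-1/2}$. This is clear for $j=1$.

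Rotate so that $|\arg Z_j(a)|\le\beta/2$ for all $a$. For each $a'$, the sum $\sum_ak_j(a,a')Z_j(a)$ has positive real part. The tangent of its argument is the average of $\tan\arg Z_j(a)$ with weights proportional to $k_j(a,a')\operatorname{Re}Z_j(a)$. As $a'$ varies, all these probability vectors dominate $1/\kappa$ times a common probability vector. The arguments of the sums therefore differ by at most

$$(1-1/\kappa)\,2\tan(\beta/2)\le(1-1/\kappa)\,\beta\,(1+\beta^2/8)\le\beta-\frac{7\beta}{8\kappa}.$$

The next site factor adds at most $|s|b<\beta/(2\kappa)$, which closes the induction. Since $\beta\le1$, we conclude that $\sum_aZ_n(a)\ne0$.

*(b)* Let $Z^{j,a}$ be the partition function restricted to $\xi_j=a$. We show by induction on $n$, for all positive weights at once, that for each $j$ these numbers are nonzero and lie in a sector of opening $1$. Their sum is then nonzero. The case $n=1$ is clear.

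Suppose that nonzero numbers $z_c$ lie in such a sector, and that real numbers $g_c$ have range at most $\omega$. Then

$$\Big|\operatorname{Im}\frac{\sum_cg_cz_c}{\sum_cz_c}\Big|=\frac{\big|\sum_{c,c'}(g_c-g_{c'})\operatorname{Im}(z_c\bar z_{c'})\big|}{2\,|\sum_cz_c|^2}\le\frac{\omega\sin1}{2\cos^2(1/2)}\le0.55\,\omega.\tag{8}$$

Now $Z^{j,a}$ equals $\mu_j(a)e^{isf_j(a)}$ times a partition function on the other $n-1$ sites, in which the interactions with site $j$ are absorbed into the weights. Interpolate the logarithms of these weights linearly between their values for $a$ and for $a'$. By induction, the smaller partition function stays nonzero.

Its logarithmic derivative along the interpolation is a sum, over $l\ne j$, of ratios as in (8) with $\omega=\omega_{jl}$. So its argument changes by at most $0.55$. The angle between $Z^{j,a}$ and $Z^{j,a'}$ is therefore at most $0.55+|s|b<1$. Numbers with pairwise angles below $1$ lie in a sector of opening $1$, which closes the induction. ∎

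## D Consequences for Tilted Risk Minimization

**Proof of Corollary 2.** Hoeffding's lemma gives $\Lambda(t)\le\mu t+t^2\sum_ib_i^2/8$. Hence $r(\mu+s)\ge2s/(\sum_ib_i^2)^{1/2}$, and the first bound follows from Theorem 1.

For the second bound, reflection reduces the task of estimating $\widetilde q$ to the case $z=z_p>0$. The derivative $V'$ is a sum of third central moments, so $|V'|\le bV$ and $\sigma^2e^{-bt}\le V(t)\le\sigma^2e^{bt}$ for $t\ge0$. Integrate twice, and use

$$e^{-v}-1+v\ge\frac{v^2}{2+v}\quad(v\ge0),\qquad e^v-1-v\le\frac{v^2}{2(1-v/3)}\quad(0\le v<3).$$

With $\lambda=1/t$, this gives

$$\frac{\sigma^2}{2(\lambda+b/2)}\le\widetilde R(t)-\mu\le\frac{\sigma^2}{2(\lambda-b/3)},$$

where the upper bound requires $\lambda>b/3$. Adding $\lambda z^2/2$ and minimizing over $\lambda$ yields

$$\sigma z-bz^2/4\le\widetilde q(p)-\mu\le\sigma z+bz^2/6.$$

Now apply Theorem 1. ∎

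**Proof of Theorem 3.** *(a)* The infima over $\theta$ and $t$ commute, so

$$\inf_\theta\widetilde q(p;\theta)=\inf_{t>0}\{\widetilde F(t)+z_p^2/(2t)\}.$$

Lemma 1 gives the first claim. It also gives

$$q(p;\breve\theta(t))\le\widetilde F(t)+\frac{z_p^2}{2t}+\Delta\le\inf_\theta\widetilde q(p;\theta)+\eta+\Delta\le\inf_\theta q(p;\theta)+2\Delta+\eta.$$

For $p=1/2$, the solution $\breve\theta(0)$ minimizes $\widetilde q(1/2;\cdot)$ exactly.

*(b)* Put $y=a+\Delta$, and take any $z>0$ with $\bar\Phi(z)>Q^0(a)$. Some $\theta$ satisfies $P(f(x;\theta)\ge a)<\bar\Phi(z)$. By the right inequality in (2), $r_\theta(y)>z$. Hence some $t>0$ satisfies

$$t(y-\widetilde F(t))\ge t(y-\widetilde R(t;\theta))>z^2/2.$$

For any $t>0$ with $t(y-\widetilde F(t))>z^2/2$, the loss of $\breve\theta(t)$ has mean below $y$ and signed root $r(y)>z$. The left inequality in (2) then gives $P(f(x;\breve\theta(t))\ge a+2\Delta)\le\bar\Phi(z)$. Let $\bar\Phi(z)\downarrow Q^0(a)$. ∎

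**Proof of Proposition 4.** Let $T_k$ be a sum of $k$ independent variables, each uniform on $\{\pm\frac12\}$. By the central limit theorem, its $p$-quantile is $(z_p+o(1))\sqrt k/2$.

*(a)* Let $z^*=(2\log\frac1{1-p})^{1/2}>z_p$. Chernoff's bound for $T_n$ equals $\widetilde q(\Phi(z^*))$, which is $(z^*+o(1))\sqrt n/2$ by Theorem 1. For large $n$, it therefore prefers the constant loss $(z_p+z^*)\sqrt n/4$ to $T_n$. The excess quantile is $(z^*-z_p+o(1))\sqrt n/4$.

*(b)* Let $k=\lfloor n/4\rfloor$ and $d=|z_p|\sqrt k$. Consider the losses $0$, $\ T_k+3d/8$ and $T_{4k}+d$. With $\psi$ the tilted risk of $T_1$, their tilted risks are $0$, $\ k\psi(t)+3d/8$ and $4k\psi(t)+d$. The second exceeds the $(\frac34,\frac14)$-average of the other two by $d/8$, so it is never the smallest. Yet its $p$-quantile is $-d/8+o(d)$, while the other two are $o(d)$.

*(c)* Let the first loss be $0$ with probability $p$ and $1$ otherwise. Let the second be $-1$ with probability $p/2$ and $(1-p)/2$ otherwise. For $t\ge0$, the first has tilted risk at least $1-p$, and the second at most $(1-p)/2$. For $t<0$, the first has nonnegative tilted risk, while that of the second is at most its mean, which is negative. So every tilt selects the second loss. Its $p$-quantile is $(1-p)/2$, against $0$ for the first. ∎

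**Proof of Corollary 5.** If $q_X\le q_Y+c$ everywhere, the quantile coupling gives $X\le Y+c$, and so $g\le c$. Conversely, (1) gives $\widetilde q_X\le\widetilde q_Y+g$, and Lemma 1 gives the upper bound. Tilted risks add over independent sums. For $n$ copies we therefore have $g\le-n\varepsilon$, while $\Delta=b$ by Theorem 1. This proves the dominance claim.

For the last claim, scale to $b=1$. Let $X_1$ equal $1/3$ with probability $2/3$ and $-2/3$ otherwise, and let $Y_1$ have the law of $\varepsilon-X_1$. The difference

$$\mathbb Ee^{-tX_1}-\mathbb Ee^{tX_1}=\tfrac43\sinh(t/3)\,\big(\cosh(t/3)-1\big)$$

has the sign of $t$, so $\widetilde R_{X_1}+\varepsilon\le\widetilde R_{Y_1}$.

Let $S$ and $S'$ be sums of $n$ independent copies of $X_1$ and of $-X_1$, respectively. Dominance would give a coupling with $S-S'\le n\varepsilon$. The difference $S-S'$ lies in $\frac13\mathbb Z$ and has mean zero, so $n\varepsilon<1/3$ would force $S=S'$ almost surely. This is impossible, because their third moments are nonzero and have opposite signs. ∎

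**Proof of Proposition 8.** Fix $\theta$ and $t>0$, and put $\gamma=z_p^2/(2t)$. If $\gamma\le B$, take $k=\lceil\gamma/\eta\rceil$. Then $t_k\le t$, and the tilted risk is nondecreasing in the tilt, so

$$\widetilde R(t_k;\theta)+k\eta\le\widetilde R(t;\theta)+\gamma+\eta.$$

If $\gamma>B$, the same inequality holds with $k=1$, because any two tilted risks of the same loss differ by at most $B$. Hence the best grid value is at most $\inf_\theta\widetilde q(p;\theta)+\eta$, and Theorem 3(a) applies.

With estimated objectives, the selected pair $(k,\theta)$ has true value $\widetilde R(t_k;\theta)+k\eta$ within $2\varepsilon$ of the best grid value. This true value is at least $\widetilde q(p;\theta)$, so Lemma 1 gives the stated bound. ∎
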